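\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\block}[1]{\vspace{0.1in}\noindent{\bf #1}}

\begin{document}
\begin{frontmatter}

\title{A fast multipole method for lattice Green's functions of periodically patterned
and anisotropic multilayers: algorithm and analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a fast multipole method for the Green's function of an arbitrary system of linear
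difference equations whose coefficients depend on only one of the $d$ coordinates. Such systems
arise from discretizing stacks of anisotropic or periodically patterned layers. On a horizontally
periodic domain with $n$ cells per side and up to $n$ different layers, the field of sources on a
surface is evaluated on that surface in $n^{d-1}\Lambda^{\Oo(1)}$ bit operations, including all
precomputation. Here $\Lambda=b+\log(n\kappa/\varepsilon)$, where $b$ is the number of unknowns per
cell, $\varepsilon$ is the accuracy, and $\kappa$ bounds the coefficients and the inverse. No
ellipticity, rotational symmetry, separation of variables or ray structure is assumed. The
Sommerfeld integrand is compressed along a different direction for each face of a box, and the
change of direction is reduced to orthogonal range summation. The same bound holds for infinite
strips in two dimensions. For outgoing Green's functions in the whole space it holds under an
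analytic continuation hypothesis, which we verify for any fixed passive crystal with nonvanishing
group velocity. For stable explicit time stepping in an arbitrary unbounded stack, $n$ steps of
the exact nonreflecting boundary condition on a box of side $n$ cost $n^{d}\Lambda^{\Oo(1)}$ bit
operations.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Integral equation methods replace a wave problem in a volume by a problem on surfaces. This pays
off only if the Green's function of the background can be applied at a cost proportional to the
surface area. Consider, for example, a three-dimensional stack of metasurfaces, photonic crystal
slabs and anisotropic films which share a horizontal lattice. After discretization, its Green's
function is a Sommerfeld--Floquet integral
\begin{equation}\label{eq:intro}
G(x,z;x',z')=\int_{[0,1)^2}e^{2\pi i\theta\cdot(x-x')}\,\big[\widehat A(\theta)^{-1}\big]_{zz'}\,d\theta ,
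\end{equation}
or the corresponding finite sum if a large horizontal period is imposed. The matrix
$\widehat A(\theta)$ is block tridiagonal, with one block row for each of the $n$ layers of cells.
A surface of diameter $n$ carries $N\approx n^2$ unknowns. A Fourier transform followed by one
tridiagonal solve for each $\theta$ costs at least $n^3\approx N^{3/2}$ operations, which is the
price of the whole volume.

For homogeneous isotropic layers, Cho and Huang \cite{cho2019} showed how to reuse the free-space
fast multipole method (FMM) \cite{greengard1987,rokhlin1990} by compressing a transformed matrix.
They obtained linear complexity at low frequency in two dimensions. They also observed that the
direction of the Sommerfeld representation should be adapted to the positions of source and target.
A three-dimensional algorithm and convergence proofs are given in \cite{wang2019,zhang2020}. At
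high frequency, Hu and Chew \cite{hu2000} reported $\Oo(N\log N)$ complexity for homogeneous
layers. Recently, Xia, Wang, Liu and Wang \cite{xia2026} analyzed a wideband FMM for the impedance
half-plane, leaving multilayers for future work. These methods use the explicit plane wave or
Bessel solutions inside a layer. For anisotropic layers the integral \eqref{eq:intro} no longer
reduces to one variable, and its poles lie on many curves. For patterned layers the explicit
solutions are lost as well. The solver of Cho and Barnett \cite{cho2015} handles many patterned
layers at a single Bloch wave number, and the finite difference solver of Druskin and Zaslavsky
\cite{druskin2019} has volume cost. The lattice FMMs \cite{gillman2014,liska2014} concern
nonoscillatory equations with constant coefficients.

This paper addresses two questions: (a) whether horizontal translation invariance alone is enough
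for a quasi-linear FMM, and (b) how to pass between Sommerfeld representations in different
directions when no contour deformation is available. Theorem~\ref{thm:main} answers (a)
affirmatively on horizontally periodic domains in every dimension. It applies to every invertible
difference operator whose coefficients depend only on the vertical coordinate. The cost is that of
the surface, times a polynomial in the number of unknowns per cell and in the logarithms of the
size, the condition number and the accuracy. To our knowledge, no such bound was known for
patterned or anisotropic stacks. If the coefficients were allowed to depend on a second coordinate,
the same statement would give matrix multiplication in nearly quadratic time.

The proof rests on an answer to (b). The spectrum of a source on a vertical plane turns out to be
piecewise polynomial, with few pieces, in the variable dual to the normal of the plane. It has no
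smoothness in the other variables. Two perpendicular planes thus produce two families of
perpendicular segments in $\theta$-space. Their interaction is a sum over all crossings, and it can
be evaluated without listing the crossings.

We count bit operations because stability is a main difficulty. Products of polynomial transfer
matrices can be formed quickly in exact arithmetic, as in fast polynomial transforms
\cite{driscoll1997}. However, evanescent waves make their entries exponentially large in $n$, and
the extra digits cancel the gain. All numbers in our algorithm have polylogarithmic length.

Several tools are borrowed. The vertical elimination is cyclic reduction \cite{buzbee1970}.
Equivalent sources on box boundaries are used in \cite{james1977,ying2004}. The relation between
rational and piecewise polynomial approximation is classical \cite{petrushev1987}, and Moroz
\cite{moroz2021} used piecewise approximation to remove a similar loss of precision from multipoint
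evaluation. The summation over crossings is a weighted form of rectangle intersection counting
\cite{edelsbrunner1982}.

Section~\ref{sec:algo} describes the building blocks, the pseudocode and the complexity theorem.
Section~\ref{sec:examples} lists examples, and Section~\ref{sec:analysis} contains the analysis of
the translations. Section~\ref{sec:unbounded} removes the horizontal period in three settings:
two-dimensional strips, outgoing Green's functions that continue analytically in the absorption,
and stable explicit time stepping. Section~\ref{sec:conclusion} states what remains open.

\section{A Fast Multipole Method for Layered Operators}\label{sec:algo}
The algorithm is assembled here from a single translation lemma, whose proof is postponed to
Section~\ref{sec:analysis}.

\subsection{Building Blocks}
\noindent{\bf Layered Operators.}
Fix $d\ge2$. A site is written $\bx=(x,z)$, with horizontal part $x\in\Z^{d-1}$ and layer index
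$z\in\Z$. Each site represents a cell with $b$ unknowns. Norms are Euclidean norms and the
associated operator norms. The neighbors of a site are the sites at maximum-norm distance at most
one, including the site itself.

\begin{definition}[Layered Operator]
An operator on $\CC^b$-valued lattice functions is layered if it has the form
\[
(Au)(\bx)=\sum_{\alpha\in\{-1,0,1\}^d}A_\alpha(z)\,u(\bx+\alpha),\qquad A_\alpha(z)\in\CC^{b\times b}.
\]
\end{definition}

A stencil of any fixed width is brought to this form by merging cells. Until
Section~\ref{sec:unbounded} the domain is
\[
\Omega_n=(\Z/n\Z)^{d-1}\times\{0,\dots,n-1\},\qquad n\text{ a power of two},
\]
and terms that refer to other layers are omitted.

The sources and targets form a nonempty set $X\subset\{0,\dots,n-1\}^d$. A dyadic box is
\emph{occupied} if it meets $X$. With $N_h(X)$ the number of occupied boxes of side $h$, put
\begin{equation}\label{eq:W}
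W_n(X)=\sum_{h=1,2,4,\dots,n}h^{d-1}N_h(X).
\end{equation}
Up to a constant this is the total boundary size of the boxes in the tree, which also governs the
free-space high-frequency FMM. If $X$ lies within a bounded distance of a fixed compact Lipschitz
hypersurface dilated by $n$, then $N_h=\Oo((n/h)^{d-1})$ and $W_n(X)=\Oo(n^{d-1}\log n)$.

\block{Cost Model.}
We count bit operations on a random access machine, and input numbers can be read to any requested
number of digits. For a bound $\kappa\ge2$ and an accuracy $0<\varepsilon\le1/2$, let
\[
\Lambda=b+\log_2(n\kappa/\varepsilon).
\]
The letters $C,c$ denote positive constants that depend only on $d$. We write $\poly$ for a quantity
bounded by $\Lambda^C$, and $\Ot(s)$ for $s\cdot\poly$.

\begin{definition}[Fast Map]
A linear map is fast of size $s$ if, for every tolerance $\eta=2^{-\poly}$, it is within $\eta$ of a
product of $\poly$ sparse matrices that can be constructed in $\Ot(s)$ bit operations. The matrices
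have dimensions $\Ot(s)$ and $\Ot(s)$ nonzero entries, which are complex fixed point numbers with
$\poly$ bits.
\end{definition}

The exponents here may depend on the exponent in $\eta$. Such a product can be applied
\emph{exactly} to a vector of $\poly$-bit numbers in $\Ot(s)$ bit operations, so no further rounding
analysis is needed. All our sizes are at most $n^C$, and hence a fast map has norm at most
$2^{\poly}$. It follows that adjoints, direct sums, and sums or products of $\poly$ many fast maps
are fast, with the sizes adding. For the same reason, entries of modulus at most $2^{\poly}$ that can
be computed to $\poly$ digits in $\poly$ time may be used and then rounded. In particular, the fast
Fourier transform (FFT) is a fast map.

\block{Reduction to a Positive Operator.}
Suppose that $\|A_\alpha(z)\|\le\kappa$ and that $\|A^{-1}\|\le\kappa$ on $\Omega_n$. After scaling
$A$ and replacing $\kappa$ by $C\kappa^2$, we have $\|A\|\le1/2$ on the infinite slab
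$\Z^{d-1}\times\{0,\dots,n-1\}$. Set $P=AA^*+\delta$ with $\delta=\varepsilon/(2\kappa^3)$. By the
singular value decomposition,
\[
\|A^*P^{-1}-A^{-1}\|\le\delta\kappa^3=\varepsilon/2\qquad\text{on }\Omega_n .
\]
It is therefore enough to evaluate $P^{-1}q$ at the neighbors of $X$. We add these neighbors to $X$
and merge groups of $2^d$ cells, so that $P$ is layered. This changes $b$, $n$ and $W_n(X)$ by
bounded factors. From now on
\begin{equation}\label{eq:pos}
P=P^*,\qquad \delta\le P\le1\ \text{ on the infinite slab},\qquad \log(1/\delta)=\Oo(\Lambda).
\end{equation}
The same bounds hold for the horizontal Fourier symbol of $P$ at every real frequency. They
therefore survive restriction to an interval of layers and any choice of horizontal period, so none
of the auxiliary problems below is resonant. We assume $n\ge8$, since smaller problems can be solved
by elimination.

\block{Equivalent Densities and Their Translation.}
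Let $B$ be an occupied box of side $h$, $2\le h\le n/4$. Denote by $3B$ the part in $\Omega_n$ of the
concentric box of side $3h$. The \emph{shell} $\Sigma_B$ consists of the sites of $\Omega_n$ that have
neighbors both in $3B$ and in $\Omega_n\setminus3B$. It has $\Oo(h^{d-1})$ sites and lies in at most
$4d$ coordinate planes, where a coordinate plane is a set on which one coordinate is constant. For
boxes of side one we set $\Sigma_B=B$. The shells of the children of $B$ are contained in $3B$.

Let $G_B$ be the inverse of $P$ restricted to the layers that meet $3B$, taken with horizontal period
$4h$.

\begin{definition}[Equivalent Density]
For $f$ supported in $3B$, let $D_Bf$ be the function on $\Omega_n$ that equals $G_Bf$ on $3B$ and
vanishes elsewhere. The equivalent density of $f$ is $E_Bf=f-PD_Bf$.
\end{definition}

At a site whose neighbors all lie in $3B$ we have $PD_Bf=f$. At a site with no neighbor in $3B$ both
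terms vanish. Hence $E_Bf$ is supported on $\Sigma_B$.

Let $V_h=\bigoplus_B\ell^2(\Sigma_B)$, the sum being over the occupied boxes of side $h$, and let
$\iota_h:V_h\to\ell^2(\Omega_n)$ add the components. For $f\in V_{h/2}$ let $f_B$ be the sum of the
components that belong to the children of $B$. Define
\[
D_hf=\sum_BD_Bf_B,\qquad E_hf=(E_Bf_B)_B\in V_h,\qquad K_h=\iota_h^*P^{-1}\iota_h .
\]
The matrix that we wish to apply is $K_1$. The map $E_h$ is the multipole-to-multipole translation,
and $E_h^*$ is the local-to-local translation.

\begin{lemma}[Level Recursion]\label{lem:level}
For $2\le h\le n/4$,
\begin{equation}\label{eq:level}
K_{h/2}=\iota_{h/2}^*D_h+(\iota_h^*D_h)^*E_h+E_h^*K_hE_h .
\end{equation}
\end{lemma}
\begin{proof}
By construction $\iota_{h/2}=PD_h+\iota_hE_h$. Thus
$K_{h/2}=\iota_{h/2}^*D_h+\iota_{h/2}^*P^{-1}\iota_hE_h$. Now substitute
$\iota_{h/2}^*=D_h^*P+E_h^*\iota_h^*$ in the last term.
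\end{proof}

\block{Plane-to-Plane Translation.}
The operators in \eqref{eq:level} are built from dense blocks of order $h^{d-1}$. The next lemma,
which is the core of the paper, shows that all these blocks are fast.

\begin{lemma}[Plane-to-Plane]\label{lem:plane}
Let $P$ be layered and satisfy \eqref{eq:pos}, and let $m\le4n$ be a power of two. Consider $P$ with
horizontal period $m$ on at most $m$ consecutive layers. For any two coordinate planes $S$ and $S'$,
the block of $P^{-1}$ from $S$ to $S'$ is fast of size $m^{d-1}$.
\end{lemma}

The planes may intersect or coincide, so no separation condition is needed.

\subsection{Pseudocode}
Algorithm~\ref{alg} evaluates \eqref{eq:level} in two passes through the tree.

\begin{algorithm}[htbp]
\caption{FMM for a Layered Operator}\label{alg}
\begin{algorithmic}
\State {\bf Step 1: Setup}
\State Form $P$, the occupied boxes and their shells.
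\State Factor the required plane-to-plane blocks by Lemma~\ref{lem:plane}.
\State {\bf Step 2: Upward Pass}
\State $f_1\gets q$
\For{$h=2,4,\dots,n/4$}
  \State $f_h\gets E_hf_{h/2}$
\EndFor
\State {\bf Step 3: Downward Pass}
\State $\phi_{n/4}\gets K_{n/4}f_{n/4}$
\For{$h=n/4,\dots,4,2$}
  \State $\phi_{h/2}\gets \iota_{h/2}^*D_hf_{h/2}+(\iota_h^*D_h)^*f_h+E_h^*\phi_h$
\EndFor
\State {\bf Step 4: Evaluation}
\State Return $A^*\phi_1$ at the original targets.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
\begin{theorem}\label{thm:main}
Let $A$ be an invertible layered operator on $\Omega_n$ with $\|A_\alpha(z)\|\le\kappa$ and
$\|A^{-1}\|\le\kappa$. Let $q$ be supported in $X$, with $\|q\|\le1$. A deterministic algorithm
computes $A^{-1}q$ on $X$, with error at most $\varepsilon$, in
\[
W_n(X)\,\big(b+\log_2(n\kappa/\varepsilon)\big)^{C}
\]
bit operations, including all precomputation. The exponent $C$ depends only on $d$.
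\end{theorem}
\begin{proof}
Only $\Oo(1)$ shells of boxes of side $h$ or $h/2$ meet a given $3B$, and they are found by sorting.
These shells, together with the neighbors of $\Sigma_B$, lie in $\Oo(1)$ coordinate planes.
Consequently $E_h$, $\iota_{h/2}^*D_h$ and $\iota_h^*D_h$ are assembled from sparse matrices and from
$\Oo(1)$ plane-to-plane blocks of $G_B$ for each occupied box. By Lemma~\ref{lem:plane} with $m=4h$,
they are fast of size $h^{d-1}N_h(X)$. There are at most $4^d$ boxes of side $n/4$, so the same lemma
with $m=n$ shows that $K_{n/4}$ is fast of size $n^{d-1}$. Iterating \eqref{eq:level} writes $K_1$ as a
sum of $\Oo(\log n)$ products, each of $\Oo(\log n)$ of these maps and their adjoints. Hence $K_1$ is
fast of size $W_n(X)$.
\end{proof}

\section{Examples of Layered Operators}\label{sec:examples}
Theorem~\ref{thm:main} concerns the discretized equation, and the discretization error is a separate
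question. With a fixed number of cells per wavelength, $n$ is proportional to the frequency.

\block{Example 1: Acoustic Layers.}
The standard difference approximation of $-\Delta-k(z)^2$ is layered with $b=1$ for any complex
$k(z)$. Impedance conditions and absorbing layers at the top and bottom only change some of the
$A_\alpha(z)$. This covers discrete versions of the media in \cite{cho2019}.

\block{Example 2: Anisotropic Stacks.}
Maxwell's equations and the equations of elasticity, with arbitrary material tensors depending on
$z$, give layered operators on a horizontally uniform mesh. The principal axes may rotate from layer
to layer, and the tensors may be complex or indefinite.

\block{Example 3: Patterned Layers and Crystals.}
Let the coefficients vary in all directions, subject only to periodicity with respect to one
horizontal lattice. Take the period cells as sites, and use any finite element or finite difference
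scheme with the same periodicity. The result is layered, and each layer may carry a different
pattern. The sources need not share the periodicity of the pattern.

\vspace{0.1in}
\noindent{\bf Remark:} The bound on the inverse is a weak requirement. If $A=H-E$ with $H$ Hermitian
and $E$ real, it fails only for a set of $E$ of measure at most $2bn^d/\kappa$. If
$\operatorname{Im}A:=(A-A^*)/2i\ge0$, it holds after adding an absorption $i/\kappa$.

\block{Example 4: A Green's Function without Low Rank Blocks.}
For $d=2$ and $|c_z|\le1$, consider
\[
u(x,z)=u(x-1,z-1)+f(x,z),\qquad w(x,z)=w(x,z-1)+c_zu(x,z).
\]
The inverse of this system has norm $\Oo(n^2)$. The map from $f(\cdot,0)$ to $w(\cdot,n-1)$ is the
cyclic convolution with the arbitrary sequence $(c_z)$. Blocks between distant segments are thus
arbitrary Toeplitz matrices. In our generality, some transformation of the matrix must precede
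compression, as advocated in \cite{cho2019}.

\block{Example 5: Dependence on Two Coordinates.}
For $d=3$ and a zero-one matrix $M$, consider
\begin{align*}
u(x_1,x_2,z)&=u(x_1,x_2,z-1)+f(x_1,x_2,z),\\
w(x_1,x_2,z)&=w(x_1-1,x_2,z)+M_{zx_1}u(x_1,x_2,z),
\end{align*}
where terms with index $-1$ are omitted. The inverse again has norm $\Oo(n^2)$. If $f=M'_{x_1x_2}$ on
the plane $z=0$ and $f=0$ elsewhere, then $w(n-1,x_2,z)=(MM')_{zx_2}$. An extension of
Theorem~\ref{thm:main} to coefficients that depend on $(x_1,z)$ would therefore multiply $n\times n$
zero-one matrices in $n^2(\log n)^C$ bit operations.

\section{Analysis of the Plane-to-Plane Translation}\label{sec:analysis}
This section proves Lemma~\ref{lem:plane}. We split the Sommerfeld integrand over a binary tree of
slabs and tabulate a small matrix for each slab. We then expand the spectra of the source and the
target along their own directions, and finally pair the two expansions.

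\subsection{Dissecting the Sommerfeld Integrand}
Append uncoupled layers on which $P=\delta$, so that the layers form an interval $I_0$ of
$2m-1=2^l-1$ elements. Let $\mathbb T=\{0,1/m,\dots,(m-1)/m\}$ and
$\hat f(\theta,z)=\sum_xe^{-2\pi i\theta\cdot x}f(x,z)$. The symbol $J(\theta)$ of $P$ is block
tridiagonal, and its entries are trigonometric polynomials of degree at most one in each $\theta_j$.
For every real $\theta$ we have $\delta\le J(\theta)\le1$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\langle w,P^{-1}f\rangle=m^{1-d}\sum_{\theta\in\mathbb T^{d-1}}\hat w(\theta)^*J(\theta)^{-1}\hat f(\theta).
\end{equation}

Removing the middle layer $z_I$ from an interval $I$ leaves two children $I_-$ and $I_+$. Starting
from $I_0$, this gives a tree with $l$ generations, whose leaves are single layers. Let $g_I$ be the
inverse of the principal submatrix $J_I$, extended by zero. Put $g_I'=g_{I_-}+g_{I_+}$, with $g_I'=0$
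at a leaf. If $e_I$ denotes the block column of the identity at $z_I$, block elimination gives
\begin{equation}\label{eq:schur}
g_I=g_I'+u_I\sigma_Iu_I^*,\qquad u_I=(1-g_I'J)e_I,\qquad \sigma_I=(e_I^*Ju_I)^{-1}.
\end{equation}
In particular $u_I\sigma_I=g_Ie_I$ and $\sigma_I=g_I(z_I,z_I)$. For real $\theta$ we have
$\|g_I\|\le1/\delta$.

For a vector $\psi=(\psi(z))_{z\in I_0}$ define $r_I[\psi]=u_I^*\psi$ and
$v_I[\psi]=\sigma_Ir_I[\psi]$. Summing \eqref{eq:schur} over the tree turns \eqref{eq:parseval} into
\begin{equation}\label{eq:split}
\langle w,P^{-1}f\rangle=\sum_I m^{1-d}\sum_{\theta\in\mathbb T^{d-1}}
r_I[\hat w(\theta)]^*\,v_I[\hat f(\theta)] .
\end{equation}

Let $y_I[\psi]\in\CC^{2b}$ contain the values of $g_I\psi$ at the first and last layers of $I$. Let
$\Gamma_I$ be the $3b\times3b$ matrix of the blocks $g_I(z,z')$, where $z$ and $z'$ run over the first,
middle and last layers. From \eqref{eq:schur},
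\begin{align*}
r_I&=\psi(z_I)-\sum_{\pm}J_{z_I,z_I\pm1}\,(g_{I_\pm}\psi)(z_I\pm1),\\
(g_I\psi)(z)&=(g_I'\psi)(z)+g_I(z,z_I)\,r_I .
\end{align*}
The layers $z_I\pm1$ and the ends of $I$ are ends of the children. We obtain a recursion
\begin{equation}\label{eq:rec}
(r_I,v_I,y_I)=T_I(\theta)\,\big(\psi(z_I),y_{I_-},y_{I_+}\big),\qquad\|T_I(\theta)\|\le C/\delta .
\end{equation}
The blocks of $T_I$ are formed from those of $\Gamma_I$ and $J$ by $\Oo(1)$ sums and products, and they
are affine in $\Gamma_I$. At a leaf the terms from the children are absent.

\subsection{Tabulating the Slab Responses}
Fix all components of $\theta$ but one, and call the remaining one $\lambda$. A dyadic interval is a
half-open interval $Q\subset[0,1)$ obtained by repeated bisection, and $\lambda_Q$ is its center. Put
$M=3/\delta$, so that $\|\Gamma_I(\lambda)\|\le M$ for real $\lambda$. We call $Q$ \emph{good} for $I$ if
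$\Gamma_I$ continues analytically to the disc $|\lambda-\lambda_Q|\le2|Q|$ with norm at most $2M$.
Otherwise $Q$ is \emph{bad}.

\begin{lemma}[Few Bad Intervals]\label{lem:bad}
For each length $\ell$, at most $Cb|I|$ dyadic intervals of length $\ell$ are bad for $I$. None is bad
if $\ell\le c\delta$.
\end{lemma}
\begin{proof}
If $\ell\le c\delta$, then $\|J(\lambda)-J(\lambda_Q)\|\le\delta/2$ on the disc. The second claim then
follows from the Neumann series.

For the first claim, regard $\Gamma_I$ as a function $F$ of $\zeta=e^{2\pi i\lambda}$. By Cramer's rule,
$F$ is a matrix polynomial divided by $\Delta(\zeta)=\det(\zeta J_I)$. Both have degree at most
$\mu=2b|I|$, and $\Delta$ has no zero on the unit circle. Form a list of $\mu$ points $a$ in the open unit
disc, counted with multiplicity: the zeros of $\Delta$ inside the circle, the reflections of its zeros
outside, and $\mu-\deg\Delta$ copies of $0$. Multiply $F(\zeta)$ and $F(1/\bar\zeta)^*$ by the Blaschke
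product with these zeros. The maximum principle then gives, for $|\zeta|\le1$,
\begin{equation}\label{eq:blaschke}
\max\{\|F(\zeta)\|,\|F(1/\bar\zeta)\|\}^2
\le M^2\prod_a\Big(1+\frac{(1-|a|^2)(1-|\zeta|^2)}{|\zeta-a|^2}\Big).
\end{equation}
For $|Q|=\ell$ let $\zeta_Q=e^{2\pi i\lambda_Q}$, and define
\[
\omega_a(Q)=\begin{cases}1,&|a-\zeta_Q|<26\ell,\\[2pt]
104\,\ell\,(1-|a|^2)/|a-\zeta_Q|^2,&\text{otherwise.}\end{cases}
\]
Suppose that $\sum_a\omega_a(Q)<1$, so that the first case does not occur. On the upper half of the
disc $|\lambda-\lambda_Q|\le2\ell$ we have $|\zeta|\le1$ and $|\zeta-\zeta_Q|\le13\ell$. Hence
$1-|\zeta|^2\le26\ell$ and $|\zeta-a|\ge|a-\zeta_Q|/2$. The product in \eqref{eq:blaschke} is then at most
$\prod_a(1+\omega_a(Q))\le e$. The lower half of the disc corresponds to $1/\bar\zeta$, so $Q$ is good.

For a fixed $a$, the first case occurs for $\Oo(1)$ intervals of length $\ell$. In the second case
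$|e^{2\pi i\lambda}-a|\le(1+\pi/26)|a-\zeta_Q|$ for $\lambda\in Q$, and therefore
\[
\omega_a(Q)\le208\int_Q\frac{1-|a|^2}{|e^{2\pi i\lambda}-a|^2}\,d\lambda .
\]
The Poisson kernel has integral one over $[0,1)$. Thus $\sum_Q\sum_a\omega_a(Q)\le C\mu$, while each bad
interval contributes at least one to this sum.
\end{proof}

The lemma allows the poles to cluster in any way. The following construction never locates them.

\begin{lemma}[Tables]\label{lem:table}
Let $\eta=2^{-\poly}$. In $\Ot(m)$ bit operations in total one can compute, for every $I$, a piecewise
polynomial that is within $\eta$ of $\Gamma_I$ on $[0,1)$. Its pieces are $\Ot(|I|)$ dyadic intervals of
length at least $c\delta$. Its degrees and the bit lengths of its coefficients are $\poly$.
\end{lemma}
\begin{proof}
We may assume $\eta\le c\delta^2$. For an integer $p$ and a large constant $C_1$, let
\[
L=C_1bp\,\delta^{-5},\qquad \eta_j=L^{j-l}\eta\quad(0\le j\le l).
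\]
Since $\log(1/\eta_0)\le l\log p+\poly$, we can choose $p=\poly$ with $4^{-p}\le\eta_0$. Replace the
blocks of $J$ by polynomials in $\lambda$ with error at most $\eta_0$, using the exponential series. We
construct the table of an interval with $2^j-1$ layers to accuracy $\eta_j$, by induction on $j\ge1$.

Formula \eqref{eq:schur} expresses $\Gamma_I$ through $\Gamma_{I_\pm}$ and $\Oo(1)$ blocks of $J$. Inserting
the approximations yields a piecewise rational function $R$, whose breakpoints are those of the two
children. The insertion changes $\sigma_I^{-1}$ and the required blocks of $u_I$ by at most
$C\eta_{j-1}/\delta\le\delta/2$. These blocks of $u_I$, and $\sigma_I$ itself, have norm at most $1/\delta$.
Hence $\sigma_I$ changes by at most $C\eta_{j-1}/\delta^3$, and
\[
\|R-\Gamma_I\|\le\tau:=C_2\delta^{-5}\eta_{j-1}\qquad\text{on }[0,1),
\]
where we take $C_2\ge8$.

Given $Q$, interpolate $R$ in exact arithmetic at $p$ rational points of $Q$ whose Lebesgue constant
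is at most $C_3p$. Chebyshev points rounded to $\Oo(\log p)$ digits, relative to $Q$, have this
property. Call the interpolant $\pi_Q$. We accept $Q$ if
\begin{equation}\label{eq:test}
\|\pi_Q-R\|_{\rm Frobenius}\le4b(1+C_3p)\,\tau\qquad\text{everywhere on }Q .
\end{equation}
Otherwise we bisect $Q$ and examine its halves. The process starts from $[0,1)$. On each piece of $R$,
condition \eqref{eq:test} says that a real polynomial of degree and bit length $\poly$ is nonnegative
on an interval. This is decided in $\poly$ time by Sturm sequences \cite{basu2006}.

If $Q$ is good, Cauchy's estimates show that the Taylor polynomial of $\Gamma_I$ of degree $p-1$ has
error at most $2M\sum_{k\ge p}4^{-k}=8\delta^{-1}4^{-p}\le\tau$ on $Q$. Then $R$ is within $2\tau$ of a
polynomial of degree $p-1$. This gives $\|\pi_Q-R\|\le2(1+C_3p)\tau$, so $Q$ is accepted. Every rejected
interval is therefore bad. By Lemma~\ref{lem:bad}, the process stops at length $c\delta$ and examines
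$\Ot(|I|)$ intervals.

Examining $Q$ costs $\poly$ for each piece of $R$ that meets $Q$. Intervals of equal length are
disjoint, so the work for $I$ is $\Ot(|I|)$. Moreover $\sum_I|I|\le2ml$.

Finally, an accepted $\pi_Q$ is bounded by $C/\delta$ on an interval of length at least $c\delta$. Its
coefficients in the basis $\lambda^k$ are thus at most $(C/\delta)^{p}$. We round them to $\poly$ bits,
changing $\pi_Q$ by at most $\tau$, so the bit lengths do not grow with $j$. The total error is at most
$(4b(1+C_3p)+2)\tau$, which is at most $\eta_j$ when $C_1$ is large.
\end{proof}

\subsection{Directional Expansions}
An \emph{atom} is a function
\[
\varphi(\theta)=\prod_{j=1}^{d-1}\mathbf 1_{Q_j}(\theta_j)\,\theta_j^{k_j},
\]
where $0\le k_j\le\poly$ and the $Q_j$ are dyadic intervals of length at least $\min(1/m,c\delta)$. Each
such interval is contained in $\Oo(\Lambda)$ dyadic intervals. The choice $|Q_j|=1/m$, $k_j=0$ selects
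one value of $\theta_j$ in $\mathbb T$.

\begin{lemma}[Directional Expansion]\label{lem:expansion}
Let $S$ be a coordinate plane and $\eta=2^{-\poly}$. In $\Ot(m^{d-1})$ bit operations one can find a
vector $a\in\Z^{d-1}$ and lists $\mathcal A_I$ of atoms with $\sum_I|\mathcal A_I|=\Ot(m^{d-1})$, having the
following property. There is a fast map $f\mapsto(c_{I,\varphi})$ of size $m^{d-1}$, defined for $f$
supported on $S$, such that
\[
\Big\|(r_I,v_I)[\hat f(\theta)]-e^{-2\pi i\theta\cdot a}\sum_{\varphi\in\mathcal A_I}c_{I,\varphi}\,\varphi(\theta)\Big\|
\le\eta\|f\|
\]
for all $I$ and all $\theta\in\mathbb T^{d-1}$.
\end{lemma}
\begin{proof}
Tables of accuracy $\eta'$, together with polynomial approximations of the blocks of $J$, give
piecewise polynomials $\widetilde T_I$ within $C\eta'/\delta$ of $T_I$. Suppose that \eqref{eq:rec} is run
with $\widetilde T_I$ at any one $\theta$. Induction over the $l$ generations bounds the error by
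$(C/\delta)^l\eta'\max_z\|\hat f(\theta,z)\|$. Since $\|\hat f(\theta,z)\|\le m^{(d-1)/2}\|f\|$, some
$\eta'=2^{-\poly}$ is sufficient. It remains to run this approximate recursion cheaply.

\emph{Vertical planes.} Let $S=\{x_\nu=a_\nu\}$, and let the other components of $a$ be zero. Write
$\lambda=\theta_\nu$, and let $\theta'$ collect the other components. Then
\[
\hat f(\theta,z)=e^{-2\pi i\lambda a_\nu}\,\psi(\theta',z).
\]
The array $\psi$ is obtained by an FFT on $S$ and \emph{does not depend on $\lambda$}. For each of the
$m^{d-2}$ values of $\theta'$, build the tables in $\lambda$. Then run \eqref{eq:rec} with the constant
inputs $\psi(\theta',z_I)$, multiplying piecewise polynomials without truncation.

The recursion is linear in the data, so the degree grows by at most $\deg\widetilde T_I$ in each
generation and remains $\poly$. The output at $I$ is polynomial on the common refinement of the
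partitions of $I$ and of all its descendants. This partition is dyadic and independent of $f$. It has
$\Ot(|I|)$ pieces, because the descendants in one generation contain at most $|I|$ layers in total.
Each piece lies in a single piece of either child, so every output coefficient depends on $\poly$
input coefficients. One generation of the recursion, for all $\theta'$ together, is thus a matrix with
$\Ot(m^{d-1})$ nonzero entries. A monomial on one piece, multiplied by the indicators that select
$\theta'$, is an atom.

\emph{Horizontal planes.} Let $S=\{z=z_0\}$ and $a=0$. Compute $\hat f(\theta,z_0)$ by an FFT, and build
the tables in $\theta_1$ for all grid values of the other components. The outputs of \eqref{eq:rec}
vanish unless $z_0\in I$. For each grid point $\theta$, run the recursion through the at most $l$
intervals that contain $z_0$. Each resulting value is the coefficient of the atom that selects
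$\theta$.
\end{proof}

\subsection{Changing Direction}
Let $d=3$ and consider the planes $x_1=0$ and $x_2=0$. For a slab $I$, the atoms of the first plane
live on $\Ot(m|I|)$ segments parallel to the $\theta_1$-axis. Those of the second live on segments
parallel to the $\theta_2$-axis. The two families cross at all $m^2$ grid points, and visiting these
crossings for every $I$ would again cost $m^3$. The next lemma avoids this.

\begin{lemma}[Pairing]\label{lem:pair}
Let $\mu_1,\dots,\mu_{d-1}$ be complex measures on $[0,1)$ of total variation at most one. Suppose that
each moment $\int_Q\lambda^k\,d\mu_j$, with $Q$ as in an atom and $k\le\poly$, is available to $\poly$
digits in $\poly$ time. For any lists $\mathcal A$ and $\mathcal A'$ of atoms, the matrix
\[
\Big(\int\varphi'\varphi\;d\mu_1\cdots d\mu_{d-1}\Big)_{\varphi'\in\mathcal A',\ \varphi\in\mathcal A}
\]
is fast of size $|\mathcal A|+|\mathcal A'|$.
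\end{lemma}
\begin{proof}
Let $Z_j$ be the matrix, indexed by all atoms in one variable, with entries
\[
Z_j\big((Q',k'),(Q,k)\big)=\int_{Q\cap Q'}\lambda^{k+k'}\,d\mu_j .
\]
Two dyadic intervals are nested or disjoint. Thus $Z_j=Z_j^{\rm r}+Z_j^{\rm c}$, where $Z_j^{\rm r}$ keeps
the entries with $Q'\subseteq Q$ and $Z_j^{\rm c}$ keeps those with $Q\subsetneq Q'$. Every row of
$Z_j^{\rm r}$ and every column of $Z_j^{\rm c}$ has $\poly$ nonzero entries. In the factorization
\[
\bigotimes_jZ_j=\Big(\bigotimes_j\begin{bmatrix}Z_j^{\rm r}&1\end{bmatrix}\Big)
\Big(\bigotimes_j\begin{bmatrix}1\\ Z_j^{\rm c}\end{bmatrix}\Big),
\]
every row of the first factor and every column of the second therefore has $\poly$ nonzero entries,
which can be listed in $\poly$ time. The required matrix is obtained by keeping the rows
$\mathcal A'$ of the first factor and the columns $\mathcal A$ of the second. We list only those entries,
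and renumber the inner indices that occur by sorting.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Apply Lemma~\ref{lem:expansion} to $S$ and $S'$, obtaining $a,\mathcal A_I$ and $a',\mathcal A_I'$. Let
$\mathcal V$ map $f$ to the coefficients of the $v_I$, and let $\mathcal R$ map $w$ to the coefficients of
the $r_I$. Let $\mu_j$ be the measure with mass $m^{-1}e^{2\pi i\lambda(a_j'-a_j)}$ at each
$\lambda\in\mathbb T$. Its moments over intervals are differences of partial sums, which are computed once
in $\Ot(m)$ operations. Let $\mathcal Z_I$ be the matrix of Lemma~\ref{lem:pair} for $\mathcal A_I$ and
$\mathcal A_I'$, acting on each of the $b$ components.

Substituting the two expansions in \eqref{eq:split} gives
\[
\Big\langle w,\ \mathcal R^*\Big(\bigoplus_I\mathcal Z_I\Big)\mathcal Vf\Big\rangle .
\]
There are fewer than $2m$ intervals $I$, and
$\|(r_I,v_I)[\hat f(\theta)]\|\le C\delta^{-2}m^{(d-1)/2}\|f\|$. The substitution therefore causes an error
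of at most $C\delta^{-2}m^d\eta\|w\|\|f\|$, which meets any tolerance $2^{-\poly}$ for a suitable $\eta$.
Each of the three factors is fast of size $m^{d-1}$.
\end{proof}

\section{Unbounded Media and Time Stepping}\label{sec:unbounded}
We now remove the horizontal period. As before, $X\subset\{0,\dots,n-1\}^d$, and $q$ is supported in $X$
with $\|q\|\le1$.

\block{Infinite Strips.}
In two dimensions the Sommerfeld integral can be treated in the same way as the finite sum.

\begin{theorem}\label{thm:strip}
Let $A$ be a layered operator on $\Z\times\{0,\dots,n-1\}$ that is invertible on $\ell^2$, with
$\|A_\alpha(z)\|\le\kappa$ and $\|A^{-1}\|\le\kappa$. Then $A^{-1}q$ can be computed on $X$, with error at most
$\varepsilon$, in $\Ot(W_n(X))$ bit operations.
\end{theorem}
\begin{proof}
The reduction to $P$ and Lemma~\ref{lem:level} are unchanged, and the recursion can now be continued
to $h=n$. The shell of the root box consists of four vertical lines. For vertical lines in two
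dimensions, the proof of Lemma~\ref{lem:expansion} with $m=n$ is valid at every $\theta\in[0,1)$.
Formula \eqref{eq:split} holds with the average over $\mathbb T$ replaced by the integral over $[0,1)$. We
apply Lemma~\ref{lem:pair} with $d\mu_1=e^{2\pi i\lambda(a'-a)}d\lambda$, whose moments are given by
integration by parts. Hence $K_n$ is fast of size $n$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

In particular, an absorption as small as a fixed power of $\varepsilon/n$ costs only logarithmic
factors, whatever guided or backward modes the strip supports.

\block{Outgoing Green's Functions.}
Let $A$ be layered on $\Z^d$, with $\|A_\alpha(z)\|\le1$ for all $z$. We call $A$ \emph{passive} if
$\operatorname{Im}A\ge0$, which includes the lossless case $A=A^*$. Then $G(s)=(A+is)^{-1}$ exists for
$\operatorname{Re}s>0$. The outgoing Green's function $G(0)$ is the entrywise limit as $s\downarrow0$.

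\begin{theorem}\label{thm:out}
Let $A$ be passive and $1/\kappa\le\gamma\le1$. Suppose that the entries of $G(s)$ between sites of $X$
continue analytically to the disc $|s|\le\gamma$, with modulus at most $\kappa$. Then $G(0)q$ can be
computed on $X$, with error at most $\varepsilon$, in $\Ot(W_n(X)+\gamma^{1-d})$ bit operations.
\end{theorem}
\begin{proof}
Interpolate at $s_j=j\gamma/(4p)$, $1\le j\le p$, and evaluate at $0$. Hermite's remainder formula on the
circle $|s|=\gamma$ shows that each relevant entry of
\[
G(0)-\sum_{j=1}^p(-1)^{j-1}\binom pjG(s_j)
\]
has modulus at most $\kappa\prod_js_j/(\gamma-s_j)\le\kappa3^{-p}$. So we may take $p=\Oo(\Lambda)$, and it
suffices to find $u=G(s)q$ on $X$ for each $s=s_j$ with error $\varepsilon2^{-p-1}$.

We use the argument of Combes and Thomas \cite{combes1973}. Let $R\ge\max(n,4)$ be a power of two, and
let $\psi=\min(\operatorname{dist}(\cdot,X),R)$. Then $\|e^{cs\psi}Ae^{-cs\psi}-A\|\le s/2$ for small $c$. Since
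$\|G(s)\|\le1/s$, it follows that $\|e^{cs\psi}u\|\le2/s$. Let $\chi$ be the indicator of the sites within
distance $R$ of $\{0,\dots,n-1\}^d$. The residual $(A+is)\chi u-q=[A,\chi]u$ has norm at most
$Cs^{-1}e^{-csR}$.

After a translation by $2R$ in each coordinate, $\chi u$ and its residual lie in the interior of
$\Omega_{8R}$. On that domain $A$ is still passive, so the inverse of $A+is$ has norm at most $1/s$. The
solution on $\Omega_{8R}$ thus differs from $\chi u$ by at most $Cs^{-2}e^{-csR}$. This is small enough
for some $R=\Oo(n)+\Ot(1/\gamma)$. The translated set has $W_{8R}=W_n(X)+\Oo(R^{d-1})$, and
Theorem~\ref{thm:main} applies.
\end{proof}

The hypothesis holds for any stack with $\operatorname{Im}A\ge2\gamma$. Hence absorption of order $1/n$
already gives the surface cost. It also holds without absorption inside the pass bands of a crystal,
by a standard contour deformation (compare \cite{gerard1990}).

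\begin{corollary}[Crystals]
Fix a passive operator $A$ whose coefficients do not depend on $z$, and let
$H(\xi)=\sum_\alpha A_\alpha e^{i\xi\cdot\alpha}$. Suppose that for every $\xi\in\R^d$ there is $v\in\R^d$ with
$\operatorname{Re}\langle u,(v\cdot\nabla H(\xi))u\rangle>0$ for all nonzero $u\in\ker H(\xi)$. Then $G(0)q$ can be
computed on $X$, with error at most $\varepsilon$, in $\Ot(W_n(X))$ bit operations. Here $\kappa=\Oo(n)$, and
the constant factors depend on $A$.
\end{corollary}

For a lossless crystal with simple bands, the condition says that the group velocity does not vanish
at the given frequency.

\begin{proof}
In this proof the constants depend on $A$. At each $\xi$, the Hermitian matrix
$\operatorname{Re}(v\cdot\nabla H)+KH^*H$ is positive definite for large $K$, and it remains so nearby. A
partition of unity and a rescaling give a smooth periodic field $v(\xi)$ and a constant $K$ for which
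this matrix is at least $2$ everywhere.

Put $T=H(\xi+i\beta v(\xi))+is$, where $0\le\beta\le c_0$ and $|s|\le c_0$. For a unit vector $u$,
\begin{align*}
\|Tu\|&\ge\operatorname{Im}\langle u,Tu\rangle\ge\beta\,(2-K\|Hu\|^2-C\beta)+\operatorname{Re}s,\\
\|Hu\|&\le\|Tu\|+C\beta+|s| .
\end{align*}
If $c_0$ is small, these inequalities imply $\|Tu\|\ge\min(c_0,\beta+\operatorname{Re}s)$. For
$\operatorname{Re}s>0$, Stokes' theorem therefore allows us to move the integral
\[
G(s)_{\bx\by}=(2\pi)^{-d}\int_{[0,2\pi)^d}e^{i\xi\cdot(\bx-\by)}(H(\xi)+is)^{-1}\,d\xi
\]
to the torus $\xi+i\beta v(\xi)$ with $\beta=c_0/n$. There the Jacobian and the exponential are bounded for
$\bx,\by\in X$. The integral is then analytic in $|s|\le\beta/2$ and bounded by $Cn$. Apply
Theorem~\ref{thm:out} with $\gamma=\beta/2$, noting that $W_n(X)\ge n^{d-1}$.
\end{proof}

\block{Time Stepping and Nonreflecting Boundary Conditions.}
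Since Theorem~\ref{thm:main} requires no ellipticity, time can serve as one more horizontal
coordinate. The next result needs neither absorption nor a spectral hypothesis. Fast methods of this
kind are known for homogeneous media and constant stencils \cite{ergin1998,ahmad2021}. Our splitting
of the time axis is that of \cite{hairer1985}.

\begin{theorem}\label{thm:time}
Let $U$ be layered on $\Z^d$, with $\|U^t\|\le\kappa$ for $0\le t\le n$. Let $f^0,\dots,f^{n-1}$ be supported
in $X$, with norms at most one. The retarded fields
\[
\phi^t=\sum_{t'<t}U^{t-t'}f^{t'},\qquad 0\le t<n,
\]
can be computed on $X$, each with error at most $\varepsilon$, in $\Ot(nW_n(X))$ bit operations in total.
The algorithm returns $\phi^t$ before it reads $f^t$.
\end{theorem}
\begin{proof}
For each pair $t'<t$ there is exactly one dyadic time interval with $t'$ in its first half and $t$ in
its second half. When the first half of an interval of length $h$ has been read, we compute its
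contribution to the whole second half. We do this separately for the sources in each occupied box $B$
of side $h$. Their contribution is supported in $3B$.

Translate the time interval to $[0,h)$, and impose the period $8h$ in time and in the horizontal
variables. The Fourier symbol shows that this does not increase $\|U^t\|$. Let $\mathcal S$ be the delay by
one step, let $0<\beta\le1/(2\kappa)$, and put $\rho=\beta^{1/h}$. The operator
$\mathcal L=1-\rho\,\mathcal SU$ is layered in $d+1$ dimensions. Since
$\|\rho^jU^j\|\le\kappa(\beta\kappa)^{\lfloor j/h\rfloor}$, the series $\mathcal L^{-1}=\sum_j(\rho\,\mathcal SU)^j$
converges and has norm at most $2h\kappa$. Its terms with $j\ge2h$ contribute at most $2h\kappa^3\beta^2$.

Let $F$ equal $\rho^{t'}f^{t'}$ on $B$ for $t'<h/2$, and zero elsewhere. Put $u=\mathcal L^{-1}F$. The terms
with $j<2h$ stay within distance $2h$ of $B$ and do not wrap around. At a time $t\in[h/2,h)$ they add up
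to $\rho^t$ times the required contribution.

Truncating $\mathcal L$ in $z$ could destroy its stability, so we truncate the normal equations. Let $\Pi$
be the restriction to the $8h$ layers that start $3h$ below $B$. The operator
$\mathcal N=\Pi\mathcal L^*\mathcal L\Pi$ has stencil width two and is at least $(2h\kappa)^{-2}$ on these layers.
Moreover,
\[
\mathcal N\,\Pi u=\Pi\mathcal L^*F-\Pi\mathcal L^*\mathcal L(1-\Pi)u,\qquad
\|(1-\Pi)u\|\le2h\kappa^3\beta^2\|F\| .
\]
Thus $\mathcal N^{-1}\Pi\mathcal L^*F$ is within $(n\kappa)^C\beta^2$ of $\Pi u$. We compute it to accuracy
$\beta^2$ by Theorem~\ref{thm:main}, on the set $Y$ of neighbors of $(X\cap3B)\times[0,h)$. Dividing by
$\rho^t\ge\beta$ leaves an error of at most $(n\kappa)^C\beta$. Each $\phi^t$ is a sum of at most $n^{d+1}$ such
contributions, so $\beta=\varepsilon(n\kappa)^{-C'}$ suffices for a large constant $C'$.

For $h'\le h$, the set $Y$ meets $\Oo\big((h/h')N_{h'}(X\cap3B)\big)$ space-time boxes of side $h'$. By
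\eqref{eq:W} in dimension $d+1$, the cost for $B$ is $\Ot(hW_h(X\cap3B))$. The sum over $B$ is
$\Ot(hW_n(X))$. There are $n/h$ time intervals of length $h$, and $\log_2n$ different lengths.
\end{proof}

\noindent{\bf Remark:} Let $\chi$ be the indicator of a box, and let $X$ consist of the sites with
neighbors on both sides of its boundary. Suppose that $u^0$ vanishes outside the box and that
$u^t=Uu^{t-1}$ holds outside it. The update inside the box is arbitrary. The exterior field
$w^t=(1-\chi)u^t$ then satisfies
\[
w^t=Uw^{t-1}+f^t,\qquad f^t=[U,\chi]u^{t-1},
\]
so that $w^t=\phi^t+f^t$, with $f^0=0$. The source $f^t$ is supported in $X$ and depends only on $u^{t-1}$
in $X$. Theorem~\ref{thm:time} therefore evaluates the exact nonreflecting boundary condition to
accuracy $\varepsilon$. Over a number of steps comparable to the side of the box, the amortized cost per
boundary site and step is $\poly$. This applies also to anisotropic media for which perfectly matched
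layers are unstable \cite{becache2003}. How the errors of size $\varepsilon$ accumulate depends on the
stability of the interior scheme.

\section{Conclusion and Open Questions}\label{sec:conclusion}
Translation invariance in all directions but one is sufficient for a quasi-linear fast multipole
method on a horizontally periodic lattice, at any frequency and with any sequence of layers. The proof
uses two facts. A bounded rational function has few dyadic intervals on which it is hard to
approximate, and expansions taken in different directions can be paired by range summation. The same
method treats two-dimensional strips, passive crystals with nonvanishing group velocity, and stable
time stepping in unbounded stacks.

Two limitations remain. First, the results are asymptotic. We have not optimized the exponent of
$\Lambda$, which is large, and we report no implementation. Second, for an arbitrary unbounded lossless
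stack in three dimensions, Theorem~\ref{thm:out} gives the surface cost only when the Green's function
continues analytically to a distance of about $1/n$. We do not know whether this hypothesis can be
replaced by a polylogarithmic dependence on the absorption, as in Theorem~\ref{thm:strip}.

\end{document}
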